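\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\clip}[1]{\overline{(#1)}}

\title{Variance-Adaptive Linear Bandits and Horizon-Free\\
Linear Mixture MDPs without Regret Peeling or Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence sets built from clipped test functions let a learner benefit from small noise variances that it does not know.
Kim, Yang, and Jun (2022) showed that they yield regret $\tilde O(d^{1.5}\sqrt{\sum_k\sigma_k^2}+d^2)$ for linear bandits and $\tilde O(d\sqrt K+d^2)$ for linear mixture Markov decision processes (MDPs) with unit cumulative rewards.
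Here $d$ is the dimension, $K$ is the number of rounds or episodes, and $\sigma_k^2$ is the variance in round $k$.
We give short, self-contained proofs of both theorems for the same algorithms and parameters.
One weighted determinant argument replaces the peeling of the regret and the count lemmas.
For MDPs, one stopping time per episode replaces both the counting of bad episodes and the recursion over higher moments.
The proof also shows that the squared regrets of the episodes sum to $\tilde O(d^2)$.
\end{abstract}

\section{Introduction}

A learner ought to do better when its observations are less noisy, even if it is not told the noise level.
Zhang et al.~\cite{zhang21variance} achieved this for linear bandits by testing residuals against clipped linear functions of the features.
The same construction gave a regret bound for linear mixture MDPs that is \emph{horizon-free}, that is, polylogarithmic in the planning horizon $H$.
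Both bounds carried a factor $d^{4.5}$.
The two main theorems of Kim, Yang, and Jun~\cite{kim22} lower it to $d^{1.5}$ and $d$ respectively, for close variants of the algorithms named VOFUL2 and VARLin2.

Their analysis has three layers.
First, the matrix that describes the confidence set depends on the error vector being measured.
They therefore peel the time steps twice, by the current error and by the largest future error, and apply a count lemma to each class.
Second, VARLin2 updates only between episodes.
This is handled by a five-index family of indicators and a second count lemma.
Third, the estimation errors and martingale terms of the moments $V,V^2,V^4,\dots$ of the value function satisfy two coupled recursions, which are derived and solved with lemmas from~\cite{zhang21variance,zhang21mvp}.

In this paper, we replace these layers by two observations.
\begin{itemize}
\item The largest future error can serve as a \emph{weight}.
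Then one sequence of matrices works for all error vectors, and the usual log-determinant telescoping applies (Lemma~\ref{lem:potential}).
\item An episode can be \emph{stopped}, in the analysis, when its confidence widths add up to one, with the width of $V^{2^m}$ discounted by $2^{-m}$.
Up to that time the expected total variance of every moment is bounded outright, so no recursion arises.
The delayed update only adds $3$ to the confidence radius.
\end{itemize}
We use no lemma from~\cite{kim22,zhang21variance}.
Beyond elementary inequalities, we need only the matrix determinant lemma, Ville's inequality, and the volume bound for nets.
The conclusions are slightly stronger than those of~\cite{kim22}: VOFUL2 has regret $\tilde O(d\sqrt K)$ without the modification made there, and for VARLin2 we bound the sum of squared regrets.
One index range in the printed definition of VARLin2 must be corrected for the theorem to be true; see Section~\ref{sec:mdp} and Appendix~\ref{app:bucket}.

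Section~\ref{sec:bandit} treats bandits and Section~\ref{sec:mdp} treats MDPs.
The appendix proves the standard concentration bounds.

\paragraph{Related work.}
Later papers reach the same or better rates with different algorithms.
Zhou and Gu~\cite{zhou22} obtain $\tilde O(d\sqrt K+d^2)$ efficiently, using a self-normalized Bernstein inequality and a recursion over moments.
Zhao et al.~\cite{zhao23} obtain $\tilde O(d\sqrt{\sum_k\sigma_k^2}+d)$ for bandits and a variance-dependent bound for MDPs, using layered regressions and a vector Freedman inequality.
For general function classes, see~\cite{huang24,pacchiano24,wang24}.
Among these, Wang et al.~\cite{wang24} also aim at simplicity.
They analyze maximum likelihood through an eluder dimension of Hellinger distances and set aside a collection of exceptional episodes.
The moment recursion has been avoided before for tabular MDPs~\cite{zhang22} and for linear stochastic shortest paths~\cite{chen22}, by algorithms that do not estimate a hierarchy of moments.

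Several of our ingredients have precedents.
The largest future error and the matrix-norm view of clipping are from~\cite{kim22}.
Weighting by the larger of a variance and an uncertainty is the idea behind the estimator of~\cite{zhou22}; our weights are chosen in hindsight and occur only in the proof.
The telescoping is that of the elliptical potential lemma~\cite{ay11}.
For the absolute loss, relatives of Lemma~\ref{lem:potential} are known through online Lewis weights~\cite{braverman20,woodruff23} and the $\ell_1$ eluder dimension~\cite{liu22}.
Bounding the total variance in conditional expectation is standard~\cite{azar17}, and telescoping powers of $V$ is from~\cite{zhang21mvp}.
Stopping a trajectory is also a known device: the indicators of~\cite{zhang21variance} are stopping rules, and stopping times are used in~\cite{foster24}.
What we add is a rule that controls all the moments and the delay at once.

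\section{Problem Definition}

\paragraph{Notations.}
Let $[N]=\{1,\dots,N\}$, $a\vee b=\max\{a,b\}$, and $\|x\|_W^2=x^\top Wx$.
Let $\BB_p^d(R)$ be the $\ell_p$ ball of radius $R$ in $\RR^d$.
The clipped value $\clip z_\ell$ is the projection of $z\in\RR$ onto $[-2^{-\ell},2^{-\ell}]$.
We measure errors with the Huber-type loss
\[
  \psi_v(z):=\frac{z^2}{v\vee|z|}=\min\{z^2/v,\,|z|\},\qquad v>0 .
\]
It is nondecreasing in $|z|$ and nonincreasing in $v$.
It satisfies $|z|-v\le\psi_v(z)\le|z|$ and $\psi_{cv}(cz)=c\,\psi_v(z)$ for $c>0$.
If $v=2^{-\ell}$ and $w=2^\ell\clip z_\ell$, then $w=z/(v\vee|z|)$, so
\begin{equation}\label{eq:clip}
  |w|\le1,\qquad wz=\psi_v(z),\qquad vw^2\le\psi_v(z).
\end{equation}
Throughout, $\delta\in(0,e^{-1}]$, $C$ denotes an absolute constant, and $\tilde O$ hides polylogarithmic factors.
Maxima over arms and actions are assumed to be attained.

\paragraph{Linear bandits.}
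In round $k\in[K]$, the learner picks $x_k$ from a given set $\mathcal X_k\subseteq\BB_2^d(1)$ and observes $r_k=x_k^\top\theta^*+\eps_k$, where $\theta^*\in\BB_2^d(1)$ is unknown.
With $\cF_k=\sigma(x_1,\eps_1,\dots,\eps_{k-1},x_k)$, the noise satisfies $\EE[\eps_k\mid\cF_k]=0$, $\EE[\eps_k^2\mid\cF_k]=\sigma_k^2$, and $|\eps_k|\le1$.
The last condition follows from the assumption $|r_k|\le1/2$ of~\cite{kim22}.
The regret is $\cR^K=\sum_{k}\max_{x\in\mathcal X_k}(x-x_k)^\top\theta^*$.

\paragraph{Linear mixture MDPs.}
The learner knows a reward function $r(s,a)\in[0,1]$ and transition kernels $P^1,\dots,P^d$.
The true kernel is $P=\sum_j\theta_j^*P^j$ for an unknown $\theta^*\in\BB_1^d(1)$.
We write $P_{s,a}f$ for the mean of $f$ under $P(\cdot\mid s,a)$.
In episode $k\in[K]$, the learner runs a policy $\pi^k$ for $H$ steps from an initial state $s_1^k$, producing states $s_h^k$, actions $a_h^k$, and rewards $r_h^k=r(s_h^k,a_h^k)$.
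We assume \emph{unit cumulative rewards}: $\sum_{h=1}^Hr_h^k\le1$ almost surely under every policy.
Let $V_h^\pi(s)$ be the expected reward of $\pi$ from state $s$ at step $h$ onward, and let $V_h^*$ be the optimal value.
The regret is
\[
  \cR^K=\sum_{k=1}^K\Delta_k,\qquad \Delta_k:=V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\ge0 .
\]

\section{Variance-Adaptive Linear Bandits}\label{sec:bandit}

Algorithm~\ref{alg:voful} recalls VOFUL2.
Let $\eps_s(\theta)=r_s-x_s^\top\theta$.
The set $\Theta_k$ consists of all $\theta\in\BB_2^d(1)$ such that
\begin{equation}\label{eq:conf}
  \Big|\sum_{s=1}^k\clip{x_s^\top\mu}_\ell\,\eps_s(\theta)\Big|
  \le\sqrt{\iota\sum_{s=1}^k\clip{x_s^\top\mu}_\ell^2\,\eps_s(\theta)^2}+2^{-\ell}\iota
  \qquad\text{for all }\ell\in[L],\ \mu\in\BB_2^d(2).
\end{equation}

\begin{algorithm}[ht]
\caption{VOFUL2~\cite{kim22}}\label{alg:voful}
\begin{algorithmic}[1]
\STATE Set $L=1\vee\lfloor\log_2K\rfloor$, $\iota=128\ln((12K2^L)^{d+2}/\delta)$, and $\Theta_0=\BB_2^d(1)$.
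\FOR{$k=1,\dots,K$}
\STATE Let $(x_k,\theta_k)$ maximize $x^\top\theta$ over $x\in\mathcal X_k$ and $\theta\in\bigcap_{s<k}\Theta_s$. Play $x_k$ and observe $r_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Confidence set; proved in Appendix~\ref{app:voful}]\label{lem:conf}
With probability at least $1-\delta$, $\theta^*\in\Theta_k$ for all $k\in[K]$.
\end{lemma}

\begin{theorem}\label{thm:bandit}
With probability at least $1-2\delta$, VOFUL2 satisfies
\[
  \cR^K\le C\min\Bigg\{d\ln(2K)\Bigg(\sqrt{\iota\sum_{k=1}^K\sigma_k^2}+\iota\Bigg),\ \sqrt{dK\iota\ln(2K)}\Bigg\}.
\]
\end{theorem}

Since $\iota=O(d\ln(2K)+\ln(1/\delta))$, the first bound is $\tilde O(d^{1.5}\sqrt{\sum_k\sigma_k^2\ln(1/\delta)}+d^2\ln(1/\delta))$.
This is Theorem~1 of~\cite{kim22}.
The second bound is $\tilde O(d\sqrt{K\ln(1/\delta)})$.

\paragraph{Properties of the confidence sets.}
Every member of $\Theta_k$ has small loss on the past arms.
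Only the finest and the coarsest clipping levels are needed.

\begin{lemma}\label{lem:past}
Let $\theta,\theta^*\in\Theta_k$, $z_s=x_s^\top(\theta-\theta^*)$, and $E=\sum_{s=1}^K\eps_s^2$. Then
\[
  \text{\rm(i)}\ \ \sum_{s=1}^k\psi_{2^{-L}}(z_s)\le4\sqrt{\iota E}+6\iota,
  \qquad\qquad
  \text{\rm(ii)}\ \ \sum_{s=1}^k\psi_{1/2}(z_s)\le44\iota .
\]
\end{lemma}

\begin{proof}
Fix $\ell\in[L]$.
Let $w_s=2^\ell\clip{z_s}_\ell$ and $S=\sum_sw_sz_s=\sum_s\psi_{2^{-\ell}}(z_s)$.
Apply~\eqref{eq:conf} to both $\theta^*$ and $\theta$ with $\mu=\theta-\theta^*$.
Since $\eps_s(\theta)=\eps_s-z_s$,
\[
  S\le\sqrt{\iota\sum_sw_s^2\eps_s^2}+\sqrt{\iota\sum_sw_s^2(\eps_s-z_s)^2}+2\iota
  \le2\sqrt{\iota\sum_sw_s^2\eps_s^2}+\sqrt{2\iota S}+2\iota ,
\]
where we used the triangle inequality and $0\le w_sz_s\le2$.
As $\sqrt{2\iota S}\le S/2+\iota$, we get $S\le4\sqrt{\iota\sum_sw_s^2\eps_s^2}+6\iota$.
Now (i) follows from $|w_s|\le1$.
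For $\ell=1$, \eqref{eq:clip} gives $\sum_sw_s^2\eps_s^2\le2S$, so $S\le4\sqrt{2\iota S}+6\iota\le S/2+22\iota$, which is (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bandit}}

The next lemma turns small loss on the past into small cumulative loss.
It is deterministic, so its proof is free to look ahead.

\begin{lemma}[Potential with hindsight weights]\label{lem:potential}
For $t\in[N]$, let $x_t\in\RR^d$, $\mu_t\in\BB_2^d(2)$, and $v_t>0$.
If $\sum_{s\le t}\psi_{v_s}(x_s^\top\mu_t)\le\beta$ for every $t\in[N]$, then
\[
  \sum_{t=1}^N\psi_{v_t}(x_t^\top\mu_t)\le(\beta+4)\,d\ln\Big(1+\frac1d\sum_{t=1}^N\frac{\|x_t\|_2^2}{v_t}\Big).
\]
\end{lemma}

\begin{proof}
Let
\[
  c_s=\max_{t\ge s}|x_s^\top\mu_t|,\qquad W_s=I+\sum_{j\le s}\frac{x_jx_j^\top}{v_j\vee c_j}.
\]
For $j\le s\le t$ we have $c_j\ge|x_j^\top\mu_t|$, and hence $\|\mu_t\|_{W_s}^2\le4+\sum_{j\le s}\psi_{v_j}(x_j^\top\mu_t)\le\beta+4$.
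By Cauchy--Schwarz, $c_s^2\le(\beta+4)\|x_s\|^2_{W_s^{-1}}$.
The identity $\det(W-uu^\top)=(1-\|u\|^2_{W^{-1}})\det W$ now gives
\[
  \frac{\psi_{v_s}(x_s^\top\mu_s)}{\beta+4}
  \le\frac{\psi_{v_s}(c_s)}{\beta+4}
  \le\frac{\|x_s\|^2_{W_s^{-1}}}{v_s\vee c_s}
  =1-\frac{\det W_{s-1}}{\det W_s}
  \le\ln\frac{\det W_s}{\det W_{s-1}} .
\]
Sum over $s$ and use $\det W_N\le(\operatorname{tr}W_N/d)^d$.
\end{proof}

By Lemmas~\ref{lem:conf} and~\ref{lem:chernoff}, with probability at least $1-2\delta$, every $\Theta_k$ contains $\theta^*$ and $E\le2\sum_k\sigma_k^2+\ln(1/\delta)$.
On this event, optimism gives $\cR^K\le\sum_kx_k^\top\mu_k$ with $\mu_k=\theta_k-\theta^*$.
We apply Lemma~\ref{lem:potential} twice.
In its hypothesis, Lemma~\ref{lem:past} bounds the terms $s<t$, and the term $s=t$ is at most $2$.

First take $v_k=2^{-L}$, and note that $K/2\le2^L\le2K$. Then
\[
  \cR^K\le K2^{-L}+\sum_k\psi_{2^{-L}}(x_k^\top\mu_k)\le2+\big(4\sqrt{\iota E}+6\iota+6\big)\,d\ln(1+2K^2).
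\]
This is the first bound, because $\ln(1/\delta)\le\iota$.
Next take $v_k=1/2$. Since $z^2\le2\psi_{1/2}(z)$ for $|z|\le2$,
\[
  (\cR^K)^2\le K\sum_k(x_k^\top\mu_k)^2\le2K(44\iota+6)\,d\ln(1+2K),
\]
which is the second bound. \qed

\section{Linear Mixture MDP}\label{sec:mdp}

Algorithm~\ref{alg:varlin} recalls VARLin2.
A \emph{step} is a pair $t=(k,h)$, and steps are ordered chronologically.
For $m\ge0$, define
\begin{align*}
  x_t^m&=\Big(P^j_{s_h^k,a_h^k}\big[(V_{h+1}^k)^{2^m}\big]\Big)_{j\in[d]},\qquad
  \eps_t^m(\theta)=\theta^\top x_t^m-V_{h+1}^k(s_{h+1}^k)^{2^m},\\
  \eta_t^m&=\max_{\theta\in\Theta_{k-1}}\big\{\theta^\top x_t^{m+1}-(\theta^\top x_t^m)^2\big\}.
\end{align*}
For each $m$, the algorithm sorts the steps of episodes $1,\dots,k$ into buckets.
For $i\in[L]$, the bucket $\cT_k^{m,i}$ holds the steps with $\eta_t^m\in(2^{-i},2^{1-i}]$.
The bucket $\cT_k^{m,L+1}$ holds those with $\eta_t^m\le2^{-L}$.
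The set $\Theta_k$ consists of all $\theta\in\BB_1^d(1)$ such that
\begin{equation}\label{eq:conf-rl}
  \Big|\sum_{t\in\cT_k^{m,i}}\clip{\mu^\top x_t^m}_\ell\,\eps_t^m(\theta)\Big|
  \le4\sqrt{\iota\sum_{t\in\cT_k^{m,i}}\clip{\mu^\top x_t^m}_\ell^2\,\eta_t^m}+4\cdot2^{-\ell}\iota
\end{equation}
for all $0\le m\le L$, $i\in[L+1]$, $\ell\in[L]$, and $\mu\in\BB_1^d(2)$.

\begin{algorithm}[ht]
\caption{VARLin2~\cite{kim22}}\label{alg:varlin}
\begin{algorithmic}[1]
\STATE Set $T=HK$, $L=\lfloor\log_2T\rfloor+1$, $\iota=3\ln((2T)^{2(d+3)}/\delta)$, and $\Theta_0=\BB_1^d(1)$.
\FOR{$k=1,\dots,K$}
\STATE Set $V_{H+1}^k=0$. For $h=H,\dots,1$, set
\[
  Q_h^k(s,a)=\min\Big\{1,\ r(s,a)+\max_{\theta\in\Theta_{k-1}}\sum_j\theta_jP^j_{s,a}V_{h+1}^k\Big\},\qquad V_h^k(s)=\max_aQ_h^k(s,a).
\]
\STATE Run the policy $\pi^k$ that is greedy with respect to $Q^k$, and form $\Theta_k$.
\ENDFOR
\end{algorithmic}
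\end{algorithm}

Two points of indexing differ from the printed text of~\cite{kim22}.
The set available at the start of episode $k$ appears there both as $\Theta_k$ and as $\Theta_{k-1}$; we always write $\Theta_{k-1}$.
Also, the bucket $L+1$ is defined there but is missing from the displayed intersection.
We include it, since without it the regret can be nearly linear (Appendix~\ref{app:bucket}).

Call episode $k$ \emph{valid} if $\theta^*\in\Theta_0\cap\dots\cap\Theta_{k-1}$.
Validity is determined before the episode starts.
Let $\VV_t^m=(\theta^*)^\top x_t^{m+1}-((\theta^*)^\top x_t^m)^2$.
Given the history up to $(s_h^k,a_h^k)$, the residual $\eps_t^m(\theta^*)$ has mean zero and variance $\VV_t^m$.

\begin{lemma}[Confidence set for MDP; proved in Appendix~\ref{app:varlin}]\label{lem:conf-rl}
With probability at least $1-\delta/2$, all episodes are valid.
\end{lemma}

\begin{lemma}[Optimism]\label{lem:opt}
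In a valid episode $k$, we have $0\le V_h^k\le1$ and $V_1^k(s_1^k)\ge V_1^*(s_1^k)$.
Its steps satisfy $x_t^m\in[0,1]^d$, $|\eps_t^m(\theta^*)|\le1$, and $0\le\VV_t^m\le\eta_t^m\le1$.
\end{lemma}

\begin{proof}
Validity gives $1\ge Q_h^k(s,a)\ge\min\{1,r(s,a)+P_{s,a}V_{h+1}^k\}$, so $V_h^k\in[0,1]$ by backward induction.
Along a trajectory $(s_h)$ of an optimal policy from $s_1^k$, we have $V_h^*(s_h)\le1$ almost surely.
The same induction therefore gives $V_h^k(s_h)\ge V_h^*(s_h)$.
The remaining claims follow from $V_{h+1}^k\in[0,1]$ and $\theta^*\in\Theta_{k-1}\subseteq\BB_1^d(1)$.
\end{proof}

\begin{theorem}\label{thm:mdp}
With probability at least $1-\delta$, VARLin2 satisfies $\sum_{k=1}^K\Delta_k^2\le Cd\iota L^3$. Consequently,
\[
  \cR^K\le\sqrt{Cd\iota L^3K}=\tilde O\Big(d\sqrt K+\sqrt{dK\ln(1/\delta)}\Big).
\]
\end{theorem}

This implies Theorem~2 of~\cite{kim22}, whose bound is $\tilde O(d\sqrt{K\ln^2(1/\delta)}+d^2\ln(1/\delta))$.

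\subsection{Proof of Theorem~\ref{thm:mdp}}

We start with the counterpart of Lemma~\ref{lem:past}.
After it, buckets and clipping levels play no further role.

\begin{lemma}\label{lem:past-rl}
Let episode $k$ be valid, $\theta\in\Theta_{k-1}$, $0\le m\le L$, and $z_t=(\theta-\theta^*)^\top x_t^m$. Then
\[
  \sum_{t\in[k-1]\times[H]}\psi_{\eta_t^m\vee2^{-L}}(z_t)\le144(L+1)\iota .
\]
\end{lemma}

\begin{proof}
Fix a bucket $\cT_{k-1}^{m,i}$ and let $\ell=\min\{i,L\}$ and $v=2^{-\ell}$.
Its steps satisfy $\eta_t^m\le2v$ and $v\le\eta_t^m\vee2^{-L}$.
Let $w_t=2^\ell\clip{z_t}_\ell$ and $S=\sum_tw_tz_t=\sum_t\psi_v(z_t)$, with sums over the bucket.
By~\eqref{eq:clip}, $\sum_tw_t^2\eta_t^m\le2S$.
Apply~\eqref{eq:conf-rl} to both $\theta$ and $\theta^*$ with $\mu=\theta-\theta^*$.
Since $z_t=\eps_t^m(\theta)-\eps_t^m(\theta^*)$, we get $S\le8\sqrt{2\iota S}+8\iota\le S/2+72\iota$.
So each of the $L+1$ buckets contributes at most $S\le144\iota$.
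\end{proof}

\paragraph{The stopping time.}
For a step $t=(k,h)$ of a valid episode, define the \emph{width}
\[
  b_t=\max_{0\le m\le L}\ \max_{\theta\in\Theta_{k-1}}2^{-m}\big|(\theta-\theta^*)^\top x_t^m\big|\in[0,2].
\]
Let $(m_t,\theta_t)$ attain the maximum, and set
\[
  \mu_t=\theta_t-\theta^*,\qquad y_t=2^{-m_t}x_t^{m_t},\qquad v_t=2^{-m_t}(\eta_t^{m_t}\vee2^{-L}),
\]
so that $b_t=|y_t^\top\mu_t|$.
Let $\tau_k$ be the first $h$ with $b_{k,1}+\dots+b_{k,h}\ge1$, or $H$ if there is none.
Put
\[
  B_k=\sum_{h\le\tau_k}b_{k,h},\qquad G_k=\sum_{h\le\tau_k}\psi_{v_{k,h}}(b_{k,h}).
\]
Then $0\le G_k\le B_k\le3$.
For an invalid episode, put $G_k=0$.
We show that the $G_k$ have a small sum and that they control the regret.

\begin{proposition}\label{prop:sum}
We have $\sum_{k=1}^KG_k\le\big(288(L+1)\iota+7\big)\,d\ln(1+2T^2)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:potential} to the triples $(y_t,\mu_t,v_t)$, where $t=(k,h)$ runs over the steps of valid episodes with $h\le\tau_k$.
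We have $\|\mu_t\|_2\le\|\mu_t\|_1\le2$ and $\|y_t\|_2^2/v_t\le d2^L\le2dT$.
To check the hypothesis, fix $t=(k,h)$ and consider the steps $u\le t$ of this sequence.

If $u$ lies in an earlier episode, then
$\psi_{v_u}(y_u^\top\mu_t)=2^{-m}\psi_{\eta_u^m\vee2^{-L}}(\mu_t^\top x_u^m)$ with $m=m_u$.
By Lemma~\ref{lem:past-rl}, these terms sum to at most $\sum_{m=0}^L2^{-m}\cdot144(L+1)\iota\le288(L+1)\iota$.

If $u$ lies in episode $k$, then $\psi_{v_u}(y_u^\top\mu_t)\le|y_u^\top\mu_t|\le b_u$, because $\theta_t\in\Theta_{k-1}$.
These terms sum to at most $B_k\le3$.
So we may take $\beta=288(L+1)\iota+3$.
\end{proof}

Let $\EE_k$ denote expectation given the history up to and including $s_1^k$.

\begin{proposition}\label{prop:episode}
In a valid episode $k$, we have $\Delta_k^2\le88L\,\EE_kG_k$.
\end{proposition}

\begin{proof}
We drop the index $k$ from steps and from $\tau_k,B_k,G_k$.
Write $U_h=V_h^k(s_h)\in[0,1]$, and let $\EE_{k,h}$ condition on the history up to $(s_h,a_h)$.
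The definition of $Q_h^k$ and the case $m=0$ of the width give
\begin{equation}\label{eq:bellman}
  U_h\le r_h+b_h+\EE_{k,h}U_{h+1}.
\end{equation}
The event $\{h\le\tau\}$ is known at step $h$.
Hence any bounded process $Z_h$ that is known at step $h$ satisfies
\begin{equation}\label{eq:telescope}
  \EE_k\sum_{h\le\tau}(\EE_{k,h}Z_{h+1}-Z_h)=\EE_k[Z_{\tau+1}-Z_1].
\end{equation}

\emph{Regret.}
Let $D_h=U_h-V_h^{\pi^k}(s_h)\le1$.
By~\eqref{eq:bellman}, $D_h\le b_h+\EE_{k,h}D_{h+1}$.
Also $D_{\tau+1}\le B$, since either $B\ge1$, or else $\tau=H$ and $D_{H+1}=0$.
Optimism and~\eqref{eq:telescope} give
\begin{equation}\label{eq:regret}
  \Delta_k\le D_1\le\EE_k[B+D_{\tau+1}]\le2\,\EE_kB .
\end{equation}

\emph{Variance.}
Let $p=2^{m+1}$.
The map $u\mapsto u^p$ is increasing and $p$-Lipschitz on $[0,1]$.
By Jensen's inequality and~\eqref{eq:bellman},
\[
  \VV_h^m\le\EE_{k,h}[U_{h+1}^p]-(\EE_{k,h}U_{h+1})^p\le\EE_{k,h}[U_{h+1}^p]-U_h^p+p(r_h+b_h).
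\]
The rewards sum to at most $1$ and $B\le3$, so~\eqref{eq:telescope} gives
\begin{equation}\label{eq:variance}
  \EE_k\sum_{h\le\tau}\VV_h^m\le1+4p\le9\cdot2^m .
\end{equation}
Since squaring is $2$-Lipschitz on $[-1,1]$, the definition of the width gives
$\eta_h^m\le\VV_h^m+2^{m+1}b_h+2\cdot2^mb_h$ for $m<L$.
For $m=L$ we have $\eta_h^L\le1$.
Thus, whatever the value of $m_h$,
\[
  v_h\vee b_h\le\sum_{m=0}^{L-1}2^{-m}\VV_h^m+4b_h+2^{-L}.
\]
By~\eqref{eq:variance} and $H\le2^L$, we obtain $\EE_k\sum_{h\le\tau}(v_h\vee b_h)\le9L+12+1\le22L$.

\emph{Conclusion.}
Since $b_h^2=(v_h\vee b_h)\,\psi_{v_h}(b_h)$, Cauchy--Schwarz gives $(\EE_kB)^2\le22L\,\EE_kG$.
Combine this with~\eqref{eq:regret}.
\end{proof}

To finish, apply Lemma~\ref{lem:chernoff} to $G_k/3$ with failure probability $\delta/2$.
Together with Lemma~\ref{lem:conf-rl} and the two propositions, it shows that, with probability at least $1-\delta$,
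\[
  \sum_k\Delta_k^2\le88L\sum_k\EE_kG_k\le88L\Big(2\sum_kG_k+6\ln\frac2\delta\Big)\le Cd\iota L^3 .
\]
The regret bound follows from Cauchy--Schwarz and $\iota=O(dL+\ln(1/\delta))$. \qed

\section{Conclusion}

Both theorems of~\cite{kim22} follow from a bound on the past loss $\psi$ and one weighted potential.
For MDPs, stopping at unit total width reduces the dynamics to an inequality about a single episode.
The regret analysis uses the tests~\eqref{eq:conf-rl} only through Lemmas~\ref{lem:conf-rl} and~\ref{lem:past-rl}, so it applies to any compact confidence sets in $\BB_1^d(1)$ with these two properties.
It remains to be seen whether the stopping time also shortens the analyses of the efficient algorithms in~\cite{zhou22,zhao23}, and whether VOFUL2 itself attains the better bandit rate of~\cite{zhao23}.

\appendix

\section{Proofs for VOFUL2}\label{app:voful}

\subsection{Proof of Lemma~\ref{lem:conf}}

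For each $\ell\in[L]$, apply Lemma~\ref{lem:uniform}(a) below on $\BB_2^d(2)$, with $w_s(\mu)=2^\ell\clip{x_s^\top\mu}_\ell$, $N=K$, $\Lambda=2^L$, and $\gamma=\iota/4$.
Its conclusion, multiplied by $2^{-\ell}$, implies~\eqref{eq:conf} for $\theta^*$.
The total failure probability is at most
$Le^2K(5K2^L)^de^{-\iota/4}\le(12K2^L)^{d+1}e^{-\iota/128}\le\delta$. \qed

\subsection{Miscellaneous Lemmas}

Both lemmas are standard.
We include proofs so that the values of $\iota$ can be checked.
Here $(\cF_t)$ is any filtration and $\EE_t=\EE[\,\cdot\mid\cF_t]$.
We use two textbook facts.
By Ville's inequality, a nonnegative supermartingale started at $1$ ever reaches $a>0$ with probability at most $1/a$.
By the volume bound, a ball of radius $R$ in any norm on $\RR^d$ contains a $\xi$-net of itself with at most $(1+2R/\xi)^d$ points.

\begin{lemma}\label{lem:chernoff}
For $t\in[N]$, let $Y_t\in[0,1]$ be $\cF_{t+1}$-measurable.
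Each of the following holds with probability at least $1-\delta$:
\[
  \sum_tY_t\le2\sum_t\EE_tY_t+\ln(1/\delta),\qquad\qquad
  \sum_t\EE_tY_t\le2\sum_tY_t+2\ln(1/\delta).
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$.
Hence $\exp\sum_{t\le n}(Y_t-2\EE_tY_t)$ and $\exp\sum_{t\le n}(\frac12\EE_tY_t-Y_t)$ are supermartingales.
Apply Ville's inequality.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $\BB$ be the ball of radius $2$ of a norm on $\RR^d$.
For $t\in[N]$, let $w_t:\BB\to[-1,1]$ be $\cF_t$-measurable and $\Lambda$-Lipschitz.
Let $\eps_t\in[-1,1]$ be $\cF_{t+1}$-measurable with $\EE_t\eps_t=0$.
Suppose that either {\rm(a)} $q_t=\eps_t^2$ for all $t$, or {\rm(b)} each $q_t$ is $\cF_t$-measurable with $\EE_t\eps_t^2\le q_t\le1$.
Then, for $\gamma>0$, with probability at least $1-e^2N(1+4N\Lambda)^de^{-\gamma}$,
\[
  \Big|\sum_{t\le n}w_t(\mu)\eps_t\Big|\le2\sqrt{\gamma\sum_{t\le n}w_t(\mu)^2q_t}+2\gamma
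  \qquad\text{for all }n\in[N],\ \mu\in\BB .
\]
\end{lemma}

\begin{proof}
For $|\lambda|\le1/2$, let $f_n(\lambda,\mu)=\sum_{t\le n}(u_t\eps_t-u_t^2q_t)$ with $u_t=\lambda w_t(\mu)$.
For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$ (as in~\cite{cesa07}) and $e^y\le1+y+y^2$.
Take $y=u_t\eps_t$.
The first inequality in case (a), and the second in case (b), show that $e^{f_n(\lambda,\mu)}$ is a supermartingale.

Choose a $\frac1{2N}$-net of $[-\frac12,\frac12]$ with $N$ points and a $\frac1{N\Lambda}$-net of $\BB$ with at most $(1+4N\Lambda)^d$ points.
With the stated probability, $f_n\le\gamma-2$ for all $n$ and all pairs of net points.
Rounding $(\lambda,\mu)$ to the nets moves each $u_t$ by at most $1/N$, and each summand is $2$-Lipschitz in $u_t\in[-\frac12,\frac12]$.
So $f_n\le\gamma$ everywhere.

Let $A=\sum_{t\le n}w_t(\mu)^2q_t$.
Using both signs of $\lambda$, we get $|\sum_{t\le n}w_t(\mu)\eps_t|\le\lambda A+\gamma/\lambda$ for all $\lambda\in(0,\frac12]$.
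Take $\lambda=1/(2+\sqrt{A/\gamma})$.
\end{proof}

\section{Proofs for VARLin2}\label{app:varlin}

\subsection{Proof of Lemma~\ref{lem:conf-rl}}

Fix $(m,i,\ell)$.
At a step $t$ of a valid episode $k$, set
\[
  w_t(\mu)=\mathbf 1\{t\in\cT_k^{m,i}\}\,2^\ell\clip{\mu^\top x_t^m}_\ell,\qquad
  \eps_t=\eps_t^m(\theta^*),\qquad q_t=\eta_t^m .
\]
In invalid episodes, set all three to zero.
The bucket of $t$ depends only on $\eta_t^m$, which is known before the transition.
By Lemma~\ref{lem:opt}, we may apply Lemma~\ref{lem:uniform}(b) on $\BB_1^d(2)$ with $N=T$, $\Lambda=2T$, and $\gamma=\iota$.
There are at most $(L+1)^3\le(2T)^3$ triples $(m,i,\ell)$, so the total failure probability is at most
\[
  (2T)^3e^2T(1+8T^2)^de^{-\iota}\le(2T)^{4d+6}\cdot\delta^3(2T)^{-6(d+3)}\le\delta/2 .
\]
Outside the failure event, if episode $k$ is valid, then $\theta^*$ satisfies all the constraints~\eqref{eq:conf-rl} that define $\Theta_k$.
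So episode $k+1$ is valid too.
Since episode $1$ is valid, the claim follows by induction. \qed

\section{The Last Variance Bucket Is Necessary}\label{app:bucket}

This section is not used in the proofs above.
It justifies our reading of the definition of VARLin2.

\begin{proposition}
Suppose that~\eqref{eq:conf-rl} is imposed only for $i\in[L]$.
Let $d=2$, $\delta=e^{-1}$, and $H=K$, with $K$ even and large.
There are a linear mixture MDP with unit cumulative rewards and a sequence of initial states for which $\cR^K=\Omega(K/\ln K)$.
\end{proposition}

\begin{proof}
Let $\theta^*=(1,0)$, let both kernels be deterministic, and let states record the index $h$.
There is no noise, so $\theta^*$ is never eliminated.
Write $g(\theta)=1-\theta_1-\theta_2\in[0,2]$.
Steps with $h=H$ have $x_t^m=0$ and can be ignored.

\emph{The first $K/2$ episodes} follow a single path on which the kernels agree.
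Its only reward is $1$, at step $H$.
Here $x_t^m=(1,1)$, $\eps_t^m(\theta)=-g(\theta)$, and $\eta_t^m=\max_{\Theta_{k-1}}g(1-g)$.
Hence $\Theta_k=\{\theta\in\BB_1^2(1):g(\theta)\le g_k\}$ for some $g_k\in[0,2]$.
A bucket $i\le L$ that holds $n$ steps forces
\begin{equation}\label{eq:g}
  g_k\le4\sqrt{2^{1-i}\iota/n}+4\iota/n .
\end{equation}
We claim that $g_{K/2}=O(L\iota/T)$.
If some episode $k\le K/2$ has $\eta_t^m\le2^{-L}$, then $g_{k-1}\le2^{1-L}$ and the set stops changing, which proves the claim.
Otherwise some bucket $i\le L$ receives at least $K/(2L)$ episodes.
Before the last of them, say episode $k$, it holds $n\ge T/(8L)$ steps.
Since $2^{-i}<\eta_{k,1}^m\le g_{k-1}$, inequality~\eqref{eq:g} gives $2^{-i}=O(\iota/n)$.
Applying~\eqref{eq:g} again after episode $K/2$ proves the claim.

\emph{The remaining episodes} start in a state with two actions.
Fix $\rho\in(0,1/2]$.
The first action pays $\rho/2$ and nothing afterwards.
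The second starts a counter $c$ at zero, which each transition leaves unchanged under $P^1$ and increments under $P^2$.
Its only reward is $\rho c/(H-1)$, at step $H$.
The set $\Theta_{K/2}$ contains $(0,1)$.
While the learner uses this set, the optimistic value of counter $c$ at step $h$ is therefore $\rho(c+H-h)/(H-1)$.
The learner values the second action at $\rho$, takes it, and loses $\rho/2$.

In such an episode, $x_t^m=(\alpha_1,\alpha_2)$ and $x_t^{m+1}=(\alpha_1^2,\alpha_2^2)$, with $\alpha_1,\alpha_2\in[0,\rho]$ and $|\alpha_1-\alpha_2|\le\rho/(H-1)$.
Thus, for $\theta\in\Theta_{K/2}$,
\[
  \theta^\top x_t^{m+1}-(\theta^\top x_t^m)^2
  =g(\theta)\,\theta^\top x_t^{m+1}+\theta_1\theta_2(\alpha_1-\alpha_2)^2
  \le\rho^2\big(g_{K/2}+(H-1)^{-2}\big).
\]
This is at most $2^{-L}$ when $\rho$ is a small enough constant multiple of $(L\iota)^{-1/2}=\Theta(1/\ln K)$.
Every new step then falls into the omitted bucket, and the set never changes again.
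The regret is $K\rho/4=\Omega(K/\ln K)$.
\end{proof}

\end{document}
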